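\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xs}{x_\star}
\newcommand{\rs}{r_\star}
\newcommand{\ns}{\nu_\star}
\newcommand{\hs}{h_\star}
\newcommand{\As}{A_\star}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathsf{W}}

\title{Stochastic Gradient Descent Needs Warm-Up to Find the\\
Cubic-Regularized Newton Step at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

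\begin{document}
\maketitle

\begin{abstract}
We analyze stochastic gradient descent on an indefinite quadratic with a cubic
regularizer, an objective that can have many saddle points and a spurious local
minimum. If the step sizes \emph{grow geometrically}, the last of $T$ iterates
is within $\widetilde O(T^{-1/2})$ of the \emph{global} minimum with high
probability. The dimension enters only through logarithms, and no algorithm has
a better exponent. The growth is necessary: the best worst-case error is
$\widetilde\Theta(T^{-1/3})$ for non-increasing step sizes and
$\widetilde\Theta(T^{-2/5})$ for linear warm-up followed by any decay. These
rates follow from upper and lower bounds for general schedules. The potential
function behind the upper bound also gives a convergence rate for the line
search method of Carmon and Duchi.
\end{abstract}

\section{Introduction}

Our subject is the problem
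\begin{equation}\label{eq:problem}
 \mathop{\rm minimize}_{x\in\R^d}\quad
 f(x)=\tfrac12x^\top Ax+b^\top x+\tfrac\rho3\norm x^3,
\end{equation}
in which the symmetric matrix $A$ may have negative eigenvalues. Its solution is
the step of the cubic-regularized Newton method~\cite{NP,CGT}. Carmon and
Duchi~\cite{CD} proved that gradient descent from the origin reaches the global
minimum to accuracy $\eps$ in $\widetilde O(1/\eps)$ steps, although $f$ may
have another local minimum. One of their stated aims was to prepare the ground
for a theory of \emph{stochastic} gradient descent (SGD) on non-convex problems.
We develop that theory for~\eqref{eq:problem}. The method is
\begin{equation}\label{eq:sgd}
 x_0=0,\qquad x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t(x_t)+\sigma q_t\big),
 \qquad 0\le t<T.
\end{equation}
The step sizes $\eta_t>0$ are fixed in advance and $\xi_t$ is mean-zero noise.
The main example is $\xi_t(x)=(A_t-A)x+b_t-b$, where $A_t$ and $b_t$ are the
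Hessian and gradient of one freshly sampled loss. The term $\sigma q_t$ is an
isotropic perturbation, which can be polynomially small. As in~\cite{CD}, some
perturbation is needed because the iterates could otherwise remain in a subspace
that misses the solution.

The proof in~\cite{CD} rests on two exact invariants: the iterates have fixed
signs in the eigenbasis of $A$, and their norms increase. Noise destroys both.
It also threatens the conclusion, since noise near a saddle point can send the
iterates to the wrong minimum.

The following heuristic shows what to expect. Suppose that two minima differ in
value by $\eps$ and are separated by a saddle of curvature $-1/\tau$. The
iterates leave the saddle once $\sum\eta_t\approx\tau$. By then the bias toward
the better minimum has moved them by $\eps\tau$, and the noise has moved them by
$(\sum\eta_t^2)^{1/2}$. A correct choice therefore needs
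$\eta_t\lesssim\eps^2\tau$. Sharp saddles are passed early and demand steps of
size $\eps^2$, while flat regions demand $\sum\eta_t\gtrsim1/\eps$. A
non-increasing schedule takes $\eps^{-3}$ steps to meet both demands. A schedule
with $\eta_t$ proportional to the elapsed time $\tau$ takes only
$\eps^{-2}\log(1/\eps)$. We prove that this prediction is correct up to
logarithmic factors.

\subsection{Outline of the results}

Section~\ref{sec:prel} introduces a potential function for~\eqref{eq:problem}
that is robust to noise. Section~\ref{sec:rates} states an upper bound on the
error of the last iterate and a lower bound on the error of every average of the
iterates, both for general schedules. They give the following worst-case rates.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Step sizes & Best achievable error\\
\hline
Non-increasing & $\widetilde\Theta(T^{-1/3})$\\
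Linear warm-up, then non-increasing & $\widetilde\Theta(T^{-2/5})$\\
Warm-up of degree $p$, then non-increasing & $\widetilde\Theta(T^{-(p+1)/(2p+3)})$\\
Geometric warm-up & $\widetilde\Theta(T^{-1/2})$, optimal among all algorithms\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:proofs} contains the proofs, with three technical lemmas
deferred to the appendix. In Section~\ref{sec:ls} we return to exact gradients
and prove a rate for the guarded line search of~\cite{CD}, for which that paper
showed only asymptotic convergence. Section~\ref{sec:disc} compares the results
with those for convex problems and eigenvector problems.

\subsection{Related work}

Stochastic versions of the cubic-regularized Newton method usually fix a
minibatch and solve the resulting deterministic problem. Tripuraneni et
al.~\cite{TSJRJ} do so with the method of~\cite{CD}. In our normalization this
takes $\widetilde O(\eps^{-1})$ passes over $\widetilde O(\eps^{-2})$ stored
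samples. Krylov methods~\cite{CD2} and variance reduction~\cite{AABHM} need fewer
passes. One can also compute the smallest eigenvalue of $A$ and then solve a
convex reformulation~\cite{JYZ}. We do not claim that the rate $T^{-1/2}$ is out
of reach for such specialized methods. Our question is what SGD itself achieves.

For $b=0$, problem~\eqref{eq:problem} is an eigenvector problem, and Oja's method
has a gap-free rate $\widetilde O(T^{-1/2})$~\cite{AL}. That case has no spurious
minimum. Neither do the problems covered by the theory of SGD under an invertible
convex reparametrization~\cite{FHH}. General results on escaping saddle
points~\cite{GHJY,JNGKJ} yield approximate local minima without determining which
one is found.

Warm-up is common in neural network training~\cite{Goyal}. Recent explanations
include models in which the curvature is large at initialization and falls with
the loss~\cite{LGPKZ,AIL,RVBTB}, as well as quadratic models~\cite{TC}. Ozgul et
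al.~\cite{OHKSC} give non-convex problems on which step size \emph{decay} helps
SGD find the global minimum. To our knowledge, Corollaries~\ref{cor:exp}
and~\ref{cor:poly} give the first problem class with uniformly bounded curvature
and noise on which warm-up makes SGD minimax optimal, up to logarithms, while
non-increasing step sizes lose a power of $T$. The competition between a small
bias and noise at an unstable equilibrium is familiar in physics~\cite{KN}.

Our proofs borrow several ideas. The passage from the best iterate to the last
one adapts the suffix argument of Shamir and Zhang~\cite{SZ} and its
high-probability form~\cite{HLPR}. Coupling two runs that differ along the bottom
eigenvector is the technique of Jin et al.~\cite{JNGKJ}. We control the coupled
runs with a quadratic storage function, as in dissipativity theory~\cite{Wil}.
The vector $\As^{-1}\xs$ in our potential also appears in eigenvalue formulations
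of trust-region and cubic subproblems~\cite{AINT,Lie}.

\section{Preliminaries and a potential function}\label{sec:prel}

The letters $c$ and $C$ denote positive universal constants that may change from
line to line. Numbered constants are fixed. Let $\xs$ be a global minimizer of
$f$, and let $v_1$ be a unit eigenvector for the smallest eigenvalue $-\gamma$ of
$A$. We write
\[
 \rs=\norm\xs,\quad \As=A+\rho\rs I,\quad \ns=\rho\rs-\gamma,\quad
 e=x-\xs,\quad F(x)=f(x)-f(\xs).
\]
Global minimizers are characterized by $\As\xs=-b$ and $\ns\ge0$
\cite[Theorem~3.1]{CGT}. Note that $\ns$ is the smallest eigenvalue of $\As$.

\begin{assumption}\label{as:scale}
$\norm A\le1$, $0<\rho\le1$ and $\norm\xs\le2$.
\end{assumption}

\begin{assumption}\label{as:noise}
The random maps $\xi_t:\R^d\to\R^d$ and the vectors $q_t$ are mutually
independent. Each $\xi_t$ is $1$-Lipschitz and satisfies $\norm{\xi_t(0)}\le1$
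and $\Ex\,\xi_t(x)=0$ for all $x$. Each $q_t$ is uniform on the unit ball, and
$0\le\sigma\le1$.
\end{assumption}

The numerical values only fix the units. Suppose that $\norm\xs\le2R$, and that
$\beta$ bounds $\norm A$, $\rho R$, $\norm{\xi_t(0)}/R$ and the Lipschitz
constant of $\xi_t$. Then the assumptions hold for $f(Rx)/(\beta R^2)$. In the
original units, step sizes are divided by $\beta$ and errors are multiplied by
$\beta R^2$.

\subsection{Identities for $f$}

Put $\psi(r,s)=\frac\rho6(s-r)^2(r+2s)$, which is nonnegative for $r,s\ge0$. For
every $r\ge0$,
\begin{equation}\label{eq:lagr}
 f(y)=\tfrac12y^\top(A+\rho rI)y+b^\top y-\tfrac\rho6r^3+\psi(r,\norm y).
\end{equation}
The choices $r=\rs$ and $r=\norm x$ give
\begin{align}
 F(x)&=\tfrac12e^\top\As e+\psi(\rs,\norm x),\label{eq:gap}\\
 f(y)&\ge f(x)+\nabla f(x)^\top(y-x)-\tfrac12(\gamma-\rho\norm x)\norm{y-x}^2.
 \label{eq:weak}
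\end{align}
For a function $\varphi$, let $\dot\varphi=-\nabla\varphi^\top\nabla f$ be its
derivative along the gradient flow. Since
$\nabla f(x)=\As e-\rho(\rs-\norm x)x$ and
$2e^\top x=\norm e^2+\norm x^2-\rs^2$, the function $\varphi=\norm e^2$ satisfies
\begin{equation}\label{eq:dist}
 \dot\varphi=\rho(\rs-\norm x)\norm e^2-D,\qquad
 D=2e^\top\As e+\rho(\rs-\norm x)^2(\rs+\norm x)\ge3F.
\end{equation}
The identities in~\eqref{eq:gap} and~\eqref{eq:dist} appear in~\cite{CD}.

\subsection{An invariant half-space}

The first term in~\eqref{eq:dist} has no fixed sign. We cancel it with an affine
function that grows at least as fast. When $\ns>0$, define
\[
 w=\As^{-1}\xs,\qquad z(x)=\rs/\rho+w^\top x .
\]
Then $\dot z=-\xs^\top e+\rho(\rs-\norm x)(z-\rs/\rho)$, which simplifies to
\begin{equation}\label{eq:z}
 \dot z=\rho(\rs-\norm x)z+\pi,\qquad
 \pi=\rs\norm x-\xs^\top x=\tfrac12\big(\norm e^2-(\rs-\norm x)^2\big)\ge0.
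\end{equation}
If $\xs\ne0$, the half-space $\{z>0\}$ contains the origin and $\xs$, and the
gradient flow never leaves it. Inside it, $\log(\norm e^2/z)$ decreases at rate
at least $3F/\norm e^2$. This already proves global convergence of the flow.

To handle noise we use a bounded function of the same ratio. Suppose that
$\gamma>0$ and $\ns>0$, and define
\[
 \chi=z(\xs),\qquad a=\frac\chi{\norm w^2},\qquad \hs=\frac\chi{\norm w},\qquad
 B=\ns^2\chi,\qquad \zeta(x)=\frac{2az(x)}{\norm e^2+2az(x)}.
\]
On $\{z>0\}$, the quantity $1/\zeta(x)$ is the hyperbolic cosine of the distance
from $x$ to $\xs$ in the Poincar\'e metric of that half-space. We call $B$ the
\emph{depth} of the instance, and set $B=0$ when $\ns=0$.

\begin{lemma}\label{lem:zeta}
Let Assumption~\ref{as:scale} hold, with $\gamma>0$ and $\ns>0$.
\begin{enumerate}[(i)]
\item On all of $\R^d$, $\zeta\le1$, $\norm{\nabla\zeta}\le C/\hs$ and
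$\norm{\nabla^2\zeta}\le C/\hs^2$. Where $\zeta\ge1/8$, we have
$1/16\le z/\chi\le16$.
\item Where $\zeta\ge0$, we have $\dot\zeta\ge2\ns\zeta(1-\zeta)$.
\item If $\zeta(0)\le1/2$, then $\zeta(0)\ge a/2$, and
$\dot\zeta\ge\frac a2(1-\zeta)^2$ wherever $\zeta\ge\zeta(0)/2$.
\item $a\ge\ns\ge B/8$, \ $\ns\hs^2\ge B$ \ and \ $a\hs\ge B/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=(e+aw)/\hs$ and $\hat w=w/\norm w$. Then $z/\chi=\hat w^\top y$, and the
denominator of $\zeta$ is $N=\hs^2(1+\norm y^2)$. Hence
$\zeta=2\hat w^\top y/(1+\norm y^2)$, which gives~(i).

By~\eqref{eq:dist} and~\eqref{eq:z},
\[
 \dot\zeta=2a\,\frac{\pi\norm e^2+zD}{N^2},\qquad 1-\zeta=\frac{\norm e^2}N.
\]
Part~(ii) follows from $D\ge2\ns\norm e^2$.

For~(iii), note that $\zeta/(1-\zeta)=2az/\norm e^2$, which equals $2a/(\rho\rs)$
at the origin. Thus $\zeta(0)\ge a/(\rho\rs)\ge a/2$, and $\zeta\ge\zeta(0)/2$
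implies $\rho\rs z\ge\norm e^2/4$. In that case
\[
 \pi\norm e^2+zD\ge\norm e^2\big(\pi+\tfrac14(\rs-\norm x)^2\big)\ge\tfrac14\norm e^4 .
\]

For~(iv), $\norm w^2\le\chi/\ns$ gives $a\ge\ns$ and $\ns\hs^2=\ns a\chi\ge B$.
Next, $\norm w\le2/\ns$ gives $a\hs=\hs^2/\norm w\ge B/2$. Finally $\ns\le2\rho$,
so $\chi\le2/\rho+4/\ns\le8/\ns$.
\end{proof}

\section{Rates of convergence for stochastic gradient descent}\label{sec:rates}

\subsection{Bounds for general step sizes}

We summarize a schedule by $\eta_{\max}=\max_{t<T}\eta_t$ and
\[
 \tau_t=\sum_{j<t}\eta_j,\qquad V_t=\sum_{j<t}\eta_j^2,\qquad
 \W=\max_{t\le T}\frac{\min\{1,\sqrt{V_t}\}}{1+\tau_t}.
\]
The quantity $\W$ compares accumulated noise with elapsed time at \emph{every}
stage of the run.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:scale} and~\ref{as:noise} hold with $\sigma>0$. Let
$\delta\in(0,1)$ and $L=\log\frac{3dT}{\sigma\delta}$, and suppose that
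$\min\{V_T,\eta_{\max}/\rho\}\le c/L$. Then with probability at least $1-\delta$,
\[
 f(x_T)-f(\xs)\le CL^4\Big(\frac1{1+\tau_T}+\W+\eta_{\max}\Big).
\]
\end{theorem}

The terms $1/(1+\tau_T)$ and $\eta_{\max}$ are the usual ones for convex
problems. The next theorem shows that the additional term $\W$ cannot be removed.
It applies to all step sizes up to a constant multiple of the inverse smoothness.

\begin{theorem}\label{thm:lower}
Let $\eta_{\max}\le1/8$ and $0\le\sigma\le c/T$. There is an instance with $d=2$,
$\rho=1$ and i.i.d.\ noise, satisfying Assumptions~\ref{as:scale}
and~\ref{as:noise}, for which the following holds with probability at least $c$.
Every $x$ in the convex hull of $x_0,\dots,x_T$ satisfies
\[
 f(x)-f(\xs)\ge c\Big(\frac1{1+\tau_T}+\W\Big).
\]
If the step sizes are non-increasing, $\xi_t(x)$ can be taken constant in $x$.
\end{theorem}

We prove the two theorems in Sections~\ref{sec:upper} and~\ref{sec:lower}.

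\subsection{Consequences for warm-up}

\begin{corollary}\label{cor:exp}
Let Assumptions~\ref{as:scale} and~\ref{as:noise} hold with $\sigma>0$, and let
$T\ge CL^2$. Take $\eta_t=\eta_0(1+\eta_0)^t$, where $\eta_0$ solves
$(1+\eta_0)^T=c\sqrt T/L$ for a small constant $c$. Then
$f(x_T)-f(\xs)\le CL^5/\sqrt T$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Here $1+\tau_t=(1+\eta_0)^t$, $V_t\le\eta_0(1+\tau_t)^2$ and $\eta_0\le CL/T$.
Thus $V_T\le Cc^2/L$, $\W\le\sqrt{\eta_0}$ and $\eta_{\max}\le C/\sqrt T$. Apply
Theorem~\ref{thm:upper}.
\end{proof}

Say that a schedule has \emph{degree} $p\ge0$ if $\eta_t/(t+1)^p$ is
non-increasing. Non-increasing schedules have degree $0$. A linear warm-up of any
length, followed by any decay, has degree $1$.

\begin{corollary}\label{cor:poly}
Fix $p\ge0$. For every schedule of degree $p$ with $\eta_{\max}\le1/8$, the lower
bound in Theorem~\ref{thm:lower} is $\Omega(T^{-(p+1)/(2p+3)})$. For $T$ large
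relative to $L$, some schedule of degree $p$ makes the upper bound in
Theorem~\ref{thm:upper} $O(L^4T^{-(p+1)/(2p+3)})$. The implied constants depend
only on $p$.
\end{corollary}

\begin{proof}
The first claim is clear if $\tau_T<1$. Otherwise let $n$ be the first index with
$\tau_n\ge1$, so that $\tau_n\le2$. By the Cauchy--Schwarz inequality
$V_n\ge1/n$, and therefore
\begin{equation}\label{eq:Wn}
 \W\ge\frac1{3\sqrt n}.
\end{equation}
With $k=\eta_{n-1}/n^p$, the degree condition gives $\tau_n\ge kn^{p+1}/(p+1)$
and $\tau_T\le2+kT^{p+1}$. Hence $\tau_T=O((T/n)^{p+1})$. The lower bound is thus
$\Omega(n^{-1/2}+(n/T)^{p+1})$, which is smallest when
$n\asymp T^{(2p+2)/(2p+3)}$.

For that $n$, take $\eta_t=(t+1)^p/n^{p+1}$. Then $\tau_t\asymp(t/n)^{p+1}$ and
$V_t\asymp\tau_t^2/t$. All three terms of the upper bound are $O(n^{-1/2})$, and
$V_T=O(T^{-1/(2p+3)})$.
\end{proof}

We add three remarks.
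\begin{enumerate}[(i)]
\item No algorithm using $T$ stochastic gradients has worst-case error
$o(T^{-1/2})$. Take $d=1$, $A=-1$, $\rho=1$ and $b=\pm\eps$, with samples
$b_t\in\{\pm\frac12\}$ of mean $b$. By~\eqref{eq:gap}, an output of the wrong
sign has error at least $\eps/2$. Determining the sign of $b$ takes
$\Omega(\eps^{-2})$ samples.
\item The value $\sigma=c/T$ is allowed in both theorems. The separation
therefore concerns one algorithm run with different step sizes.
\item In the original units, Corollary~\ref{cor:exp} gives error
$\widetilde O(\beta R^2/\sqrt T)$. For sampled Hessians, each step uses one
Hessian-vector product and $O(d)$ memory. No eigengap is assumed, and the hard
case $v_1^\top b=0$ is included.
\end{enumerate}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $\E=1/(1+\tau_T)+\W+\eta_{\max}$ and $\K=\{x:\norm{x-\xs}\le6\}$. Write
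$n_t(x)=\xi_t(x)+\sigma q_t$ for the total noise. On $\K$, the functions $F$,
$\nabla f$ and $n_t$ are bounded by $C$.

We say that an event holds \emph{with high probability} if it fails with
probability at most $e^{-kL}$, where the constant $k$ can be made as large as we
wish by adjusting the other constants. Union bounds over $O(T^2)$ such events are
harmless. We use the Azuma--Hoeffding inequality in the following form. If
martingale differences satisfy $|m_j|\le b_j$, with $b_j$ predictable and
$\sum b_j^2\le s^2$ for a deterministic $s$, then with high probability all their
partial sums are at most $Cs\sqrt L$ in absolute value.

The proof reduces the theorem to a bound on the total effect of negative
curvature along the run. We then bound that effect in two ways, according to the
depth of the instance.

\subsubsection{Reduction to a bound on amplification}

Let $\varphi$ be a fixed function with $\norm{\nabla\varphi}\le C/\ell$ on $\K$
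and $\norm{\nabla^2\varphi}\le C/\ell^2$ everywhere. Expand each step to second
order and apply the Azuma--Hoeffding inequality to the noise. With high
probability, for all $u\le t$ up to and including the first exit from $\K$,
\begin{equation}\label{eq:track}
 \Big|\varphi(x_t)-\varphi(x_u)-\sum_{u\le j<t}\eta_j\dot\varphi(x_j)\Big|
 \le C(X+X^2),\qquad X=\frac{\sqrt{L(V_t-V_u)}}\ell .
\end{equation}

\begin{lemma}\label{lem:bounded}
With high probability, all iterates lie in $\K$.
\end{lemma}

\begin{proof}
Use~\eqref{eq:track} with $\varphi=\norm e^2$ and $\ell=1$. By the hypothesis on
the schedule, its right side is at most $1+\rho(\tau_t-\tau_u)$, and each step
from $\K$ has length at most $1/2$. By~\eqref{eq:dist}, $\dot\varphi\le-\rho$
where $\norm e\ge5$. Suppose that $t$ is the first exit time, and let $u-1$ be
the last earlier time at which $\norm e\le5$. Then
$\varphi(x_t)\le5.5^2+1<36$, a contradiction.
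\end{proof}

Lemma~\ref{lem:bounded} proves the theorem unless $L\E$ is below a small
constant, which we now assume. In particular $\tau_T\ge1/(2\E)$. Define the
\emph{amplification} from time $u$ by
\[
 \Gamma_u=\max_{u\le t\le T}\ \log\prod_{j=t}^{T-1}\theta_j\ \ge0,\qquad
 \theta_j=1+\eta_j(\gamma-\rho\norm{x_j}).
\]
Inequality~\eqref{eq:weak} shows that SGD obeys the regret bound of a convex
problem once time is reweighted by products of the $\theta_j$. This leads to the
next lemma, which we prove in Appendix~\ref{app:reduce}.

\begin{lemma}\label{lem:reduce}
With high probability, the following holds for all $u<T$, $\alpha>0$ and
$\eps\ge C_0L\E$. Suppose that $F(x)\ge\alpha\norm{x-\xs}^2$ for all $x\in\K$
with $F(x)\ge\eps$, and that $\alpha(\tau_T-\tau_u)\ge C_0(L+\Gamma_u)$. Then
\[
 F(x_T)\le\eps+CL(L+\Gamma_u)\E .
\]
\end{lemma}

The first hypothesis always holds with $\alpha=\eps/36$. Hence, for every $u<T$,
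\begin{equation}\label{eq:reduce}
 F(x_T)\le C(L+\Gamma_u)\Big(\frac1{\tau_T-\tau_u}+L\E\Big).
\end{equation}

\subsubsection{Deep instances}

When the depth is large, warm-up keeps the iterates in the half-space $\{z>0\}$.
This is the only step of the proof that uses $\W$.

\begin{lemma}\label{lem:deep}
Suppose that $\gamma>0$ and $B\ge C_1L\E$, for a sufficiently large constant
$C_1$. With high probability there is a $u$ with $\tau_u\le\tau_T/2$ and
$\Gamma_u\le6$.
\end{lemma}

\begin{proof}
Write $\zeta_t=\zeta(x_t)$. By Lemma~\ref{lem:zeta}(i),
inequality~\eqref{eq:track} applies to $\zeta$ with $\ell=\hs$. Let $u$ be the
first time at which $\zeta_u\ge1/2$.

\emph{Reaching $\zeta\ge1/2$.} Suppose that $\zeta_0<1/2$, so that
$a\le2\zeta_0\le1$. We show by induction that for $t\le\min\{u,T\}$,
\begin{equation}\label{eq:climb}
 \zeta_t\ge\tfrac12\big(\zeta_0+a\tau_t/8\big).
\end{equation}
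Assume this before time $t$. Then $a\tau_{t-1}\le8$, so $a(1+\tau_t)\le10$.
Lemma~\ref{lem:zeta}(iii) gives $\dot\zeta(x_j)\ge a/8$ for $j<t$. We also have
$\sqrt{V_t}\le\E(1+\tau_t)$: use $\W$ if $V_t\le1$, and
$\sqrt{V_t}\le V_t\le\eta_{\max}\tau_t$ otherwise. By Lemma~\ref{lem:zeta}(iv),
the interval from $0$ to $t$ therefore has
\[
 X\le\frac{2\sqrt L\,\E}B\,a(1+\tau_t)\le\frac2{C_1}\,a(1+\tau_t).
\]
For large $C_1$ the error in~\eqref{eq:track} is at most $a(1+\tau_t)/16$, which
is at most $\frac12(\zeta_0+a\tau_t/8)$. This proves~\eqref{eq:climb}. It follows
that $u$ exists and that $\tau_u\le8/a+1\le64/B+1\le\tau_T/2$.

\emph{Remaining above $1/8$.} Since $\ns\hs^2\ge B$, the interval from $j$ to $t$
has $X^2\le\ns(\tau_t-\tau_j)/C_1$. The error in~\eqref{eq:track} is then at most
\begin{equation}\label{eq:err}
 \tfrac1{10}\big(1+\ns(\tau_t-\tau_j)\big).
\end{equation}
Suppose that $t>u$ is the first time after $u$ with $\zeta_t<1/8$, and let $j<t$
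be the last time with $\zeta_j\ge1/2$. By Lemma~\ref{lem:zeta}(ii), $\dot\zeta$
is nonnegative at time $j$ and at least $\ns/5$ strictly between $j$ and $t$.
Thus $\zeta_t\ge\frac12-\frac1{10}-\ns\eta_j/5>\frac18$, a contradiction.

\emph{Bounding the amplification.} By Lemma~\ref{lem:zeta}(i), we now have
$z(x_t)/\chi\in[1/16,16]$ for all $t\ge u$. Let $\varphi=\phi(z/\chi)$, where
$\phi$ is a fixed function that agrees with the logarithm on this interval and
has bounded first and second derivatives. Inequality~\eqref{eq:track} applies
with $\ell=\hs$. By~\eqref{eq:z},
$\dot\varphi(x_j)\ge\ns+\gamma-\rho\norm{x_j}$ for $j\ge u$.
Using~\eqref{eq:err}, for every $t\ge u$ we obtain
\[
 \sum_{j=t}^{T-1}\log\theta_j\le\sum_{j=t}^{T-1}\eta_j(\gamma-\rho\norm{x_j})
 \le\log256+\tfrac1{10}\le6.\qedhere
\]
\end{proof}

\subsubsection{Shallow instances}

When the depth is small, the iterates may leave the half-space, and we argue on a
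final time window without knowing where it starts. Suppose that $\gamma>0$. For
$\nu>\ns$ define
\[
 r_\nu=\frac{\gamma+\nu}\rho,\quad A_\nu=A+\rho r_\nu I,\quad
 x_\nu=-A_\nu^{-1}b,\quad h_\nu^2=r_\nu^2-\norm{x_\nu}^2,\quad g(\nu)=\nu h_\nu^2 .
\]
The smallest eigenvalue of $A_\nu$ is $\nu$. The function $g$ relates the time
scale $1/\nu$ to the accuracy reached on that scale.

\begin{lemma}\label{lem:path}
Let $\gamma>0$ and $\nu>\ns$.
\begin{enumerate}[(i)]
\item $\norm{x_\nu}\le\rs$, and $g$ increases continuously from $0$ to $\infty$
on $(\ns,\infty)$.
\item If $g(\nu)\ge6B$ and $K\ge1$, then $g(K\nu)\le4K^3g(\nu)$.
\item If $F(x)\ge g(\nu)$, then $F(x)\ge\frac\nu8\norm{x-\xs}^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:window}
There are constants $c_0$ and $C_2$ with the following property. Let $\gamma>0$,
and fix $\nu>\ns$ with $r_\nu\le4$ and $g(\nu)\ge C_2L\E$. Fix $u$ with
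$\tau_T-\tau_u\le c_0/\nu$. Then $\Gamma_u\le CL$ with high probability.
\end{lemma}

The proofs are in Appendices~\ref{app:path} and~\ref{app:window}.
Lemma~\ref{lem:window} is the only place where the perturbation is used.

\subsubsection{Completing the proof}

Enlarge $C_2$ so that $C_2\ge\max\{C_0,6C_1,32\}$, assume $c_0\le1$, and put
$G=C_2L\E$. We distinguish three cases.

\emph{Case 1: $\gamma\le G$.} Choose $u$ with $1/(2G)\le\tau_T-\tau_u\le1/G$.
Then $\Gamma_u\le1$, and~\eqref{eq:reduce} gives $F(x_T)\le CL^2\E$.

\emph{Case 2: $\gamma>G$ and $B\ge C_1L\E$.} Lemma~\ref{lem:deep}
and~\eqref{eq:reduce} give $F(x_T)\le CL^2\E$.

\emph{Case 3: $\gamma>G$ and $B<C_1L\E$.} Let $\nu$ solve $g(\nu)=G$. Since
$\gamma\le2\rho$, at the point where $r_\nu=4$ the value of $g$ is at least
$2\rho\cdot12>G$. Hence our $\nu$ has $r_\nu\le4$, and so $G/16\le\nu\le4$. We
can therefore choose $u$ with $c_0/(2\nu)\le\tau_T-\tau_u\le c_0/\nu$.
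Lemma~\ref{lem:window} gives $\Gamma_u\le CL$.

Let $K$ be a sufficiently large constant multiple of $L$. By
Lemma~\ref{lem:path}(iii), the hypotheses of Lemma~\ref{lem:reduce} hold with
$\eps=g(K\nu)$ and $\alpha=K\nu/8$. Lemma~\ref{lem:path}(ii) now gives
\[
 F(x_T)\le4K^3G+CL^2\E\le CL^4\E .
\]
This proves Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsubsection{The instance}

For parameters $\kappa\le1/100$ and $0<\eps\le\kappa/100$, let
\[
 A=\begin{pmatrix}-1&0\\0&-1+2\kappa\end{pmatrix},\qquad
 b=-\begin{pmatrix}\eps\\ \kappa(1-\kappa)\end{pmatrix},\qquad\rho=1 .
\]
Superscripts denote coordinates. We work with the shifted point
$y=x+(\eps,\kappa)$ and its slope $\varrho=y^{(1)}/y^{(2)}$.

The optimality conditions give $1<\rs\le2$ and $0\le\xs^{(2)}\le1/2$. Hence
$\xs^{(1)}\ge\sqrt3/2$ and $\ns=\eps/\xs^{(1)}\ge\eps/2$. The half-plane
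$\mathcal H=\{x:y^{(1)}\le y^{(2)}/2\}$ is at distance at least $1/2$ from $\xs$.
By~\eqref{eq:gap}, $F\ge\eps/16$ on $\mathcal H$. Since $\mathcal H$ is convex,
it suffices to keep all iterates in $\mathcal H$, with $\eps$ a constant multiple
of $\max\{1/(1+\tau_T),\W\}$. By~\eqref{eq:Wn}, which holds for every schedule
with $\tau_T\ge1$, this maximum is at least $1/(3\sqrt T)$. The hypothesis
$\sigma\le c/T$ therefore lets us assume that $\sigma\le\kappa\eps$.

The noise is $\xi_t(x)=(\omega_t\varphi(x),0)$, where the $\omega_t$ are
independent fair signs and either $\varphi=0$ or
\begin{equation}\label{eq:amp}
 \varphi(x)=\tfrac13\max\{0,\ y^{(2)}-2|y^{(1)}|\}.
\end{equation}
Assumption~\ref{as:noise} holds in both cases. We condition on all the $q_t$.

\subsubsection{The evolution of the slope}

If $\norm{x_t}=r\le3$, then $\norm{x_{t+1}}\le r+\eta_t(3+2r-r^2)\le3$. Thus all
iterates have norm at most $3$, and
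$\vartheta_t=1+\eta_t(1-\kappa-\norm{x_t})$ lies in $[0.74,1.125]$. Also
$x_t^{(2)}\ge0$ by induction, because $\sigma\le\kappa(1-\kappa)$. Hence
$y_t^{(2)}\ge\kappa$ and $\sigma\le\eps y_t^{(2)}$. Substitution
in~\eqref{eq:sgd} gives
\begin{align*}
 y_{t+1}^{(1)}&=(\vartheta_t+\eta_t\kappa)y_t^{(1)}
   +\eta_t\big(\eps\norm{x_t}-\omega_t\varphi(x_t)-\sigma q_t^{(1)}\big),\\
 y_{t+1}^{(2)}&=\vartheta_ty_t^{(2)}
   +\eta_t\big(\kappa(\norm{x_t}-x_t^{(2)})-\sigma q_t^{(2)}\big),
\end{align*}
and we have $0\le\norm{x_t}-x_t^{(2)}\le|y_t^{(1)}|+\eps$.

First, the set $\{\varrho\le-1/2\}$ is absorbing. In that set
$\norm{x_t}\le3|y_t^{(1)}|$ and $\kappa\le2|y_t^{(1)}|$, so
\begin{equation}\label{eq:absorb}
 y_{t+1}^{(1)}+\tfrac12y_{t+1}^{(2)}
 \le\eta_t\big((8\eps-\kappa/2)|y_t^{(1)}|+\varphi(x_t)\big)\le0,
\end{equation}
because $\varphi$ vanishes there.

Second, let $S$ be the first time at which $|\varrho_t|\ge1/2$, or $T$ if there
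is none. For $t<S$ we have
$y_{t+1}^{(2)}/y_t^{(2)}=\vartheta_t+\eta_t\kappa\beta_t$ with
$-0.1\le\beta_t\le0.6$. Dividing the two recursions gives
\[
 \varrho_{t+1}=(1+\eta_tk_t)\varrho_t+\eta_td_t-\eta_ts_t\omega_t,\qquad
 \kappa/3\le k_t\le2\kappa,\quad|d_t|\le4\eps,\quad0\le s_t\le\tfrac12 .
\]
Here $s_t=\varphi(x_t)/y^{(2)}_{t+1}$, and $k_t,d_t,s_t$ are determined by
$\omega_0,\dots,\omega_{t-1}$. Set
\[
 \Phi_t=\prod_{j<t}(1+\eta_jk_j),\qquad
 M_t=-\sum_{j<t}\frac{\eta_js_j\omega_j}{\Phi_{j+1}} .
\]
The sum $\sum_j\eta_jk_j/\Phi_{j+1}$ telescopes and is at most $1$, and
$\varrho_0=\eps/\kappa$. Therefore, for $t\le S$,
\begin{equation}\label{eq:slope}
 |\varrho_t/\Phi_t-M_t|\le13\eps/\kappa,\qquad
 e^{\kappa\tau_t/4}\le\Phi_t\le e^{2\kappa\tau_t},\qquad|\varrho_t|\le1.
\end{equation}
All iterates lie in $\mathcal H$ whenever $\varrho_S<1/2$.

\subsubsection{Choosing the parameters}

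Suppose first that $1/(1+\tau_T)\ge\W$. Take $\kappa=1/(100(1+\tau_T))$,
$\eps=\kappa/100$ and $\varphi=0$. Then $M=0$, and~\eqref{eq:slope} gives
$|\varrho_S|<1/2$.

Otherwise let $t_0$ attain the maximum defining $\W$. Use the
noise~\eqref{eq:amp} and set
\[
 \kappa=\frac1{100(1+\tau_{t_0})},\qquad
 m=\min\{1,\sqrt{V_{t_0}}\}=\frac\W{100\kappa},\qquad \eps=c_1\kappa m ,
\]
with $c_1\le1/100$ to be chosen. The variable $M_S$ has mean zero. We bound its
second and fourth moments with constants that do not depend on $c_1$.

Let $S'$ be the first time at which $|\varrho_t|>1/4$. If $S'\le t_0$, then
$|M_{S'}|\ge0.1$ by~\eqref{eq:slope}. If $S'>t_0$, then $s_t\ge1/7$ for $t<t_0$,
so the quadratic variation of $M$ up to $t_0$ is at least $cV_{t_0}$. One of
these two events has probability at least $1/2$. By optional stopping,
$\Ex M_S^2\ge\Ex M_{\min\{S',t_0\}}^2\ge cm^2$.

Let $t_1$ be the first time with $V_t\ge1$, or $T$ if there is none. For
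$t\le t_1$ we have $V_t\le2\W^2(1+\tau_t)^2$. Grouping terms by the integer part
of $\kappa\tau_{j+1}$ gives
\[
 \sum_{j<t_1}\eta_j^2e^{-\kappa\tau_{j+1}/2}\le C\W^2/\kappa^2\le Cm^2.
\]
Thus $M_{\min\{S,t_1\}}$ is sub-Gaussian, with fourth moment at most $Cm^4$. If
$S>t_1$, then $1+\tau_{t_1}\ge1/\W$, and~\eqref{eq:slope} gives
$|M_S|\le e^{-\kappa\tau_{t_1}/4}+m\le Cm$. Hence $\Ex M_S^4\le Cm^4$.

By H\"older's inequality $\Ex|M_S|\ge cm$, and half of this expectation comes
from the negative part. The Paley--Zygmund inequality then gives a constant $c_2$
with $\P(M_S\le-c_2m)\ge c_2$. Choose $c_1<c_2/13$. On that
event~\eqref{eq:slope} gives $\varrho_S<0$, as required.

It remains to treat non-increasing step sizes with noise that is constant in $x$.
For such schedules $V_t/\tau_t$ is non-increasing. Comparing $t_0$ with the first
index at which $\tau_t\ge1$ shows that $\tau_{t_0}\le5$, so $\kappa\ge1/600$.
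Take $\varphi\equiv\kappa^2/100$. Then~\eqref{eq:absorb} still holds, since
$\varphi\le\kappa|y_t^{(1)}|/50$ in the absorbing set, and $c\le s_t\le1/2$ at
all times. The argument above applies with different constants.\qed

\section{A rate of convergence for line search}\label{sec:ls}

Carmon and Duchi~\cite[Section~5]{CD} considered the deterministic method
$x_{t+1}=x_t-\eta_tg_t$, where $g_t=\nabla f(x_t)$ and $\eta_t$ minimizes
$f(x_t-\eta g_t)$ subject to
\begin{equation}\label{eq:guard}
 \eta\ge0,\qquad \eta\,g_t^\top(A+\rho\norm{x_t}I)g_t\le\norm{g_t}^2.
\end{equation}
They proved convergence to $\xs$ and conjectured that the rates for a fixed step
size carry over. The obstacle was that $\norm{x_t}$ is no longer monotone. Our
potential does not need monotonicity, and it gives the following bound.

\begin{proposition}\label{prop:ls}
Let Assumption~\ref{as:scale} hold with $\rho=1$. Suppose that
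$b^{(1)}=v_1^\top b\ne0$ and $x_0=0$, and let $\eps\in(0,1]$. Then
$F(x_t)\le\eps$ for all
\[
 t\ge C\min\Big\{\frac1\eps,\ \frac{\log(2/\eps)}{\ns}\Big\}
 \log\frac C{\eps|b^{(1)}|}.
\]
\end{proposition}

\begin{proof}
Since $f(x_t)\le0$, the iterates have norm at most $C$. Each $\eta_t$ is an
endpoint in~\eqref{eq:guard} or a stationary point along the line, so
$\eta_t\ge c$ by smoothness. (If $g_t=0$, take $\eta_t=1$.) Also
$\ns,\rs\ge|b^{(1)}|/3$, because $|b^{(1)}|\le\ns\rs$.

Consider one step $x'=x-\eta g$, and use primes for quantities at $x'$. Put
$r=\norm x$, $P=\eta\norm g^2$, $Q=\eta^2g^\top(A+rI)g\le P$ and $\Delta=F-F'$.
By~\eqref{eq:lagr}, $\Delta=P-Q/2-\psi(r,r')$. We claim that
\begin{equation}\label{eq:P}
 P\le2\Delta+2F+12\sqrt{F\Delta}.
\end{equation}
If $r'\ge r$, optimality of $\eta$ gives
\[
 0\ge\nabla f(x')^\top(x'-x)=Q-P+(r'-r)x'^\top(x'-x)\ge Q-P+2\psi(r,r'),
\]
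so $P\le2\Delta$. If $r'<r$, we use $P\le2\Delta+2\psi(r,r')$ and consider three
positions of $\rs$.
\begin{itemize}
\item If $r\le\rs$, then $\psi(r,r')\le\psi(\rs,r')\le F'\le F$.
\item If $\rs\le r'$, then $\psi(r,r')\le\psi(r,\rs)\le\psi(\rs,r)\le F$.
\item If $r'<\rs<r$, some point of the segment $[x,x']$ has norm $\rs$. At that
point the convex function $\frac12e^\top\As e$ equals $F$, which is at least $F'$
by optimality. At $x'$ the same function is below $F'$. It is therefore at least
$F'$ at $x$, which means that $\psi(\rs,r)\le\Delta$. Hence
\[
 \psi(r,r')=\psi(\rs,r')+\psi(r,\rs)+\tfrac12(r-\rs)(\rs^2-r'^2)
 \le F'+\Delta+6\sqrt{F'\Delta}.
\]
\end{itemize}
This proves~\eqref{eq:P}.

Let $\vartheta=1+\eta(\rs-r)$, which is nonnegative by~\eqref{eq:guard} and
$\As\succeq0$. From~\eqref{eq:dist} and~\eqref{eq:z},
\[
 z'=\vartheta z+\eta\pi,\qquad\norm{e'}^2=\vartheta\norm e^2-\eta(D-P).
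\]
In particular $z\ge0$ at every iterate. Call a step \emph{slow} if
$\Delta\le F/1000$. For a slow step, \eqref{eq:P} gives $D-P\ge F/2$. The ratio
$\Omega=z/\norm e^2$ then satisfies
\[
 \Omega'\ge\Big(1+\frac{\eta F'}{2\norm{e'}^2}\Big)\Omega+c\pi
 \ge\big(1+c\max\{\ns,F'\}\big)\Omega+c\pi .
\]

The vector $p=x-(r/\rs)\xs$ has $\norm p^2=2r\pi/\rs$, and
$z\ge\rs(1-\norm p/\ns)$. So either $z\ge\rs/2$ or $\pi\ge c\rs\ns^2$, and
$\Omega\ge c|b^{(1)}|^3$ after any slow step. On the other hand,
$\Omega\le C/(\ns\eps)$ while $F\ge\eps$.

Fix $\eps'\ge\eps$. While $F$ lies in $[\eps',2\eps']$, at most $C$ steps are not
slow, and each run of slow steps has length at most
$C\log\big(C/(\eps|b^{(1)}|)\big)/\max\{\ns,\eps'\}$. Summing over
$\eps'=\eps,2\eps,4\eps,\dots$ up to $F(0)\le C$ completes the proof.
\end{proof}

This confirms the conjectured rate $\eps^{-1}\log(1/\eps)$ in units where
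$\rho=1$, and the linear rate up to one logarithmic factor. It does not recover
the finer dependence on $\norm\xs$ or on the eigengap in~\cite{CD}, and it does
not decide whether the second constraint in~\eqref{eq:guard} can be dropped.

\section{Discussion}\label{sec:disc}

\subsection{Comparison with stochastic convex optimization}

On convex problems with bounded stochastic gradients, a constant step size of
order $T^{-1/2}$ with averaging is minimax optimal~\cite{NJLS}. The standard
bound depends on a schedule only through $\tau_T$ and $V_T$, so the order of the
steps does not affect it. For problem~\eqref{eq:problem} the order changes the
exponent. Reversing the schedule of Corollary~\ref{cor:exp} preserves $\tau_T$,
$V_T$ and $\eta_{\max}$, but by~\eqref{eq:Wn} it raises the worst-case error from
$\widetilde O(T^{-1/2})$ to $\widetilde\Omega(T^{-1/4})$.

\subsection{Comparison with stochastic eigenvector methods}

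When $b=0$, either $\gamma\le0$ or the depth is zero. Lemma~\ref{lem:deep} is
then not needed, and Theorem~\ref{thm:upper} holds without the term $\W$. A
constant step size gives error $\widetilde O(T^{-1/2})$, in agreement with the
results for Oja's method~\cite{AL}. In this family, saddle points alone cost only
logarithmic factors. Warm-up becomes necessary when a saddle separates minima of
different values.

Several questions remain. We have not optimized the power of $L$. We measure the
noise on the same scale as the gradient, so our bound does not improve when the
noise is much smaller. Finally, Theorem~\ref{thm:lower} concerns the
iteration~\eqref{eq:sgd}, and we do not know whether momentum or adaptive step
sizes can replace warm-up.

\appendix

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Append one more step to the run, with $\eta_T=\E$ and no noise. While the
iterates are in $\K$ we have $1/2\le\theta_t\le3/2$. Define the weights
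\[
 s_t=\prod_{j<t}\theta_j^{-1},\qquad p_t=\eta_ts_{t+1},\qquad Z_u=\sum_{t=u}^Tp_t .
\]
The weight $p_t$ is determined before the noise of step $t$ is drawn. By the
definition of $\Gamma_u$,
\begin{equation}\label{eq:Z}
 Z_u/Z_T\le2(T+1)e^{\Gamma_u}.
\end{equation}

\paragraph{A weighted regret bound.}
We first show that with high probability, for all $u\le T$ and $y\in\{\xs,x_u\}$
such that $f(x_t)\ge f(y)$ for $u\le t\le T$,
\begin{equation}\label{eq:regret}
 \sum_{t=u}^Tp_t\big(f(x_t)-f(y)\big)\le C_3\big(s_u\norm{x_u-y}^2+L\E Z_u\big).
\end{equation}
Fix $u$ and $y$, and define
\[
 X_t=s_t\norm{x_t-y}^2+2\sum_{u\le j<t}p_j\big(f(x_j)-f(y)\big),\qquad
 P_t=\frac{X_u}{L\E}+\sum_{u\le j<t}p_j .
\]
Stop both processes as soon as the run has left $\K$, or at the first $t\ge u$
with $f(x_t)<f(y)$. Then $X_t\ge s_t\norm{x_t-y}^2$. Expanding
$\norm{x_{t+1}-y}^2$ and using~\eqref{eq:weak} gives
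\[
 X_{t+1}\le X_t+m_t+C\E p_t,\qquad m_t=-2p_t\,n_t(x_t)^\top(x_t-y).
\]
The term $m_t$ has conditional mean zero, and $m_t^2\le C\E p_tX_t$.

Let $R_t=X_t/(K\E P_t)$ for a large constant $K$, with $0/0=0$, and let
$\beta=p_t/P_{t+1}\in[0,1]$. By Hoeffding's lemma and convexity of the
exponential,
\[
 \Ex\big[e^{R_{t+1}}\mid x_0,\dots,x_t\big]
 \le e^{(1-\beta)(1+\beta/2)R_t+\beta/2}
 \le e^{(1-\beta/2)R_t+\beta/2}\le e^{R_t}+2 .
\]
Since $R_u\le L$, Markov's inequality gives $R_{T+1}\le CL$ with high
probability. Together with Lemma~\ref{lem:bounded}, this
proves~\eqref{eq:regret}. The rest of the argument is deterministic.

\paragraph{Some iterate is good.}
Suppose that $F(x_t)\ge\eps$ for all $u\le t\le T$, and let
$H_t=\sum_{j=t}^Tp_jF(x_j)\ge\eps Z_t$. Apply~\eqref{eq:regret} from time $t$
with $y=\xs$. If $C_0\ge2C_3$, its last term is at most $H_t/2$, so
$H_t\le2C_3s_tF(x_t)/\alpha$. Consequently
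\[
 H_t-H_{t+1}=p_tF(x_t)\ge c\alpha\eta_tH_t,
\]
and $\log(H_u/H_T)\ge c\alpha(\tau_T-\tau_u)$. But
$H_u/H_T\le(C/\eps)Z_u/Z_T$ and $\eps\ge1/(1+T)$. By~\eqref{eq:Z},
$\log(H_u/H_T)\le C(L+\Gamma_u)$. For large $C_0$ this contradicts the
hypothesis. Hence $\min_{u\le t\le T}F(x_t)<\eps$.

\paragraph{The last iterate is good.}
Given $t\ge u$, let $j$ minimize $F(x_j)$ over $t\le j\le T$. Let $k\le T$ be the
last index with $F(x_k)\le F(x_j)+2C_3L\E$. If $k<T$, then~\eqref{eq:regret} from
time $j$ with $y=x_j$ shows that $Z_{k+1}\le Z_j/2\le Z_t/2$. One step changes
$F$ by at most $C\E$, so $F(x_{k+1})\le F(x_j)+CL\E$.

Replacing $t$ by $k+1$ thus halves the remaining weight and raises the minimum of
$F$ over the remaining iterates by at most $CL\E$. Start from $t=u$ and repeat.
By~\eqref{eq:Z}, we reach $k=T$ within $C(L+\Gamma_u)$ rounds.\qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

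Write $x_\nu=A_\nu^{-1}\As\xs$ in the eigenbasis of $A$. This shows that
$\norm{x_\nu}^2$ is convex, non-increasing and at most $\rs^2$. As
$\nu\downarrow\ns$, either $\ns=0$ or $h_\nu\to0$, so $g(\nu)\to0$. Part~(i)
follows.

For~(ii), consider the function
\[
 k(\nu)=h_\nu^2-(\nu-\ns)^2/\rho^2=\rs^2+2\rs(\nu-\ns)/\rho-\norm{x_\nu}^2 .
\]
It is concave and nonnegative on $(\ns,\infty)$. Therefore $h_\nu^2/(\nu-\ns)^2$
is non-increasing. If $\ns>0$, then $k(\ns)=0$ and $k'(\ns)=2\chi$. Using
$\ns/\rho^2\le\rs/\rho\le\chi$, we get
\[
 g(2\ns)\le2\ns\big(2\chi\ns+\ns^2/\rho^2\big)\le6B .
\]
Thus $g(\nu)\ge6B$ implies $\nu\ge2\ns$, which also holds when $\ns=0$. Then
$K\nu-\ns\le2K(\nu-\ns)$, and so $h_{K\nu}^2\le4K^2h_\nu^2$.

For~(iii), identity~\eqref{eq:lagr} gives a number $d_\nu$ such that
\[
 f(x)=d_\nu+\tfrac12(x-x_\nu)^\top A_\nu(x-x_\nu)+\psi(r_\nu,\norm x).
\]
There is a $t$ with $|t|\le h_\nu$ and $\norm{x_\nu+tv_1}=r_\nu$. Evaluating $f$
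at that point shows that $f(\xs)\le d_\nu+g(\nu)/2$. Hence
$\nu\norm{x-x_\nu}^2\le2F(x)+g(\nu)$ for every $x$, including $\xs$. It follows
that $\nu\norm{x-\xs}^2\le4F(x)+4g(\nu)$.\qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Write $r=r_\nu$, $h=h_\nu$ and $g=g(\nu)$. We have $h\le r\le4$ and
$\nu\le\rho r$. Fix $t>u$ with $\eta_{t-1}\ge1/T$, and define new weights by
\[
 s_t=1,\qquad s_{j+1}=\frac{s_j}{1+\eta_j\rho(r-\norm{x_j})}\quad(j\ge t).
\]
Since $\rho r\ge\gamma$, we have $\prod_{j=t}^{T-1}\theta_j\le1/s_T$. It suffices
to show that $s_T\ge e^{-CL}$ with high probability. Indeed, the steps smaller
than $1/T$, together with any one other step, contribute at most $2$ to
$\sum_j\log\theta_j$. A union bound over $t$ then bounds $\Gamma_u$.

\paragraph{The coupling.}
Form a second run $(\tilde x_j,\tilde s_j)$ by redrawing $v_1^\top q_{t-1}$ from
its conditional law given the other coordinates of $q_{t-1}$. All other
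randomness is shared. Given the shared randomness, the two runs are independent
and identically distributed. By Jensen's inequality, for every $\iota>0$,
\begin{equation}\label{eq:jensen}
 \P(s_T<\iota)^2\le\P(\max\{s_T,\tilde s_T\}<\iota).
\end{equation}
We have $x_t-\tilde x_t=\Delta v_1$ for a scalar $\Delta$. The density of
$v_1^\top q_{t-1}$ is at most $C\sqrt d$, and its conditional law is uniform on
an interval of length at least $2|v_1^\top q_{t-1}|$. Since
$\eta_{t-1}\sigma\ge\sigma/T$, it follows that $|\Delta|\ge e^{-CL}$ with high
probability. We condition on both runs up to time $t$, and stop if either leaves
$\K$.

\paragraph{The difference of the two runs.}
Define
\[
 Y_j=s_jx_j-\tilde s_j\tilde x_j,\qquad S_j=s_j-\tilde s_j,\qquad
 E_j=Y_j-S_jx_\nu,\qquad \D_j=\norm{E_j}^2+h^2S_j^2 .
\]
Let $\phi$ be any map whose size and Lipschitz constant on $\K$ are at most $C$.
Because $\tilde s_j(x_j-\tilde x_j)=Y_j-S_jx_j$,
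\begin{equation}\label{eq:lip}
 \norm{s_j\phi(x_j)-\tilde s_j\phi(\tilde x_j)}\le C\big(|S_j|+\norm{Y_j}\big)
 \le C\sqrt{\D_j}/h .
\end{equation}
Since $\nabla f(x)=A_\nu(x-x_\nu)-\rho(r-\norm x)x$, iteration~\eqref{eq:sgd}
reads
\[
 s_{j+1}x_{j+1}=s_jx_j-\eta_js_{j+1}\big(A_\nu(x_j-x_\nu)+n_j(x_j)\big).
\]
Expand $s_{j+1}/s_j$ to first order in $\eta_j$, subtract the two runs, and
apply~\eqref{eq:lip} to the remainders. This gives
\begin{equation}\label{eq:linear}
\begin{aligned}
 Y_{j+1}&=Y_j-\eta_jA_\nu E_j-\eta_jN_j+O\big(\eta_j^2\sqrt{\D_j}/h\big),\\
 S_{j+1}&=S_j+\eta_j\rho(\ell_j-rS_j)+O\big(\eta_j^2\sqrt{\D_j}/h\big).
\end{aligned}
\end{equation}
Here $\ell_j=\norm{s_jx_j}-\norm{\tilde s_j\tilde x_j}$ satisfies
$|\ell_j|\le\norm{Y_j}$. The vector $N_j=s_jn_j(x_j)-\tilde s_jn_j(\tilde x_j)$
has conditional mean zero and norm at most $C\sqrt{\D_j}/h$.

\paragraph{A storage function.}
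Let $U_j=Y_j^\top A_\nu^{-1}Y_j+(r/\rho)S_j^2$, so that $U_t=\Delta^2/\nu$. The
matrix of this quadratic form has norm at most $C/\nu$, because
$r/\rho\le r^2/\nu$. We also have $\D_j\le CU_j$, because
$\norm{x_\nu}^2+h^2=r^2\le4r/\rho$.

Apart from the noise, the coefficient of $\eta_j$ in $U_{j+1}-U_j$ is
\[
 -2Y_j^\top E_j+2rS_j(\ell_j-rS_j)\le-\D_j .
\]
This follows from
$2Y_j^\top E_j=\norm{Y_j}^2+\norm{E_j}^2-S_j^2\norm{x_\nu}^2$ and
$2rS_j\ell_j\le r^2S_j^2+\norm{Y_j}^2$. The higher-order terms are at most
$C\eta_j^2\D_j/(\nu h^2)\le\eta_j\D_j/2$, since $\nu h^2=g\ge C_2\E$. Therefore
$X_j=U_j+\frac12\sum_{t\le i<j}\eta_i\D_i$ satisfies
\[
 X_{j+1}\le X_j+m_j,\qquad m_j=-2\eta_jY_j^\top A_\nu^{-1}N_j,\qquad
 |m_j|\le C\eta_j\sqrt{U_j\D_j/g}.
\]

Stop also when $X_j>2U_t$. Over the steps taken before stopping we have
$\sum\eta_j\D_j\le CU_t$, where $\D_j\le CU_j$ covers the last step. The squared
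bounds on the $m_j$ therefore sum to at most $C\E U_t^2/g\le CU_t^2/(C_2L)$. For
large $C_2$, the Azuma--Hoeffding inequality shows that with high probability
$X_j$ never exceeds $2U_t$. Thus
\begin{equation}\label{eq:energy}
 \sum_{j=t}^{T-1}\eta_j\D_j\le C\Delta^2/\nu .
\end{equation}

\paragraph{The initial difference persists.}
Take the inner product of the first line of~\eqref{eq:linear} with $v_1$, using
$A_\nu v_1=\nu v_1$. By the Cauchy--Schwarz inequality and~\eqref{eq:energy}, the
terms other than $N_j$ change $v_1^\top Y_j$ by a total of at most
\[
 \Big(\nu+\frac{C\E}h\Big)\sum_j\eta_j\sqrt{\D_j}
 \le C\sqrt{c_0}\Big(1+\frac{\E h}g\Big)|\Delta|\le\frac{|\Delta|}4,
\]
if $c_0$ is small. For the stopped process, the squared bounds on the increments
$\eta_jv_1^\top N_j$ sum to at most $C\E\Delta^2/g$. With high probability these
increments also contribute at most $|\Delta|/4$.

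Hence $|v_1^\top Y_T|\ge|\Delta|/2$. Points of $\K$ have norm at most $8$, so
$\max\{s_T,\tilde s_T\}\ge|\Delta|/32\ge e^{-CL}$ with high probability.
By~\eqref{eq:jensen}, the same bound holds with high probability for $s_T$.\qed

\end{document}
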